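\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Problem Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\title{The Indefinite Proximal Operator of Overlapping Group Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The indefinite proximal operator of Leconte and Orban minimizes a diagonal, possibly indefinite, quadratic plus a regularizer over a box. For a separable regularizer it splits into scalar problems. We ask when it can be evaluated for a sum of penalties $\rho(\|x_G\|_2)$ over groups that overlap arbitrarily, and we give a complete answer for piecewise quadratic $\rho$ that are continuous away from the origin. If $y\mapsto\rho(\sqrt y)$ is concave, a point within $\epsilon$ of the global minimum value can be computed in time polynomial in the input size and in $\log(1/\epsilon)$. Otherwise the problem is NP-hard at a fixed accuracy. The tractable case includes the overlapping group lasso and the overlapping group MCP, SCAD, capped and $\ell_0$ penalties. These may be combined with separable terms and with $\ell_p$ group norms for $1\le p\le 2$, and there is no restriction on the number of negative diagonal entries. General methods for continuous submodular minimization only give bounds polynomial in $1/\epsilon$. The proof rests on a hidden convexity in the reciprocals of the variables and on a scaling scheme that deals with the trust-region boundary.
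\end{abstract}

\section{Introduction}

Our subject is the global solution of
\begin{equation}\label{eq:iprox}
  \underset{x\in\R^n}{\text{minimize}}\quad \Phi(x):=g^Tx+\tfrac12x^TDx+h(x)
  \quad\text{subject to}\quad \ell\le x\le u,
\end{equation}
where $\ell\le u$ are finite and $D=\operatorname{diag}(d)$ has entries of arbitrary sign. \citet{LO} call the solution set of~\eqref{eq:iprox} the indefinite proximal operator of $h$. Their trust-region methods TRDH and iTRDH evaluate it at each iteration, with $D$ a diagonal quasi-Newton matrix and $[\ell,u]$ the feasible part of an $\ell_\infty$ trust region. They treat separable $h$, and leave other regularizers to future work.

A standard way to couple the variables is to penalize the norms of overlapping subvectors $x_G$. We study
\begin{equation}\label{eq:h}
  h(x)=\sum_{i=1}^n h_i(|x_i|)+\sum_{G\in\cG}\rho_G(\|x_G\|_2)+\sum_{G\in\cG}\lambda_G\|x_G\|_{p_G},
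\end{equation}
where $\cG$ is any list of nonempty subsets of $\{1,\dots,n\}$. Even when $h$ is the group lasso,~\eqref{eq:iprox} is a coupled nonconvex problem that may have exponentially many local minimizers. A closed form is not to be expected, so we ask for which $\rho_G$ the operator can be evaluated in polynomial time.

Theorem~\ref{thm:main} shows that, for piecewise quadratic penalties, the dividing line is concavity of $y\mapsto\rho_G(\sqrt y)$. Convexity of $h$ is neither necessary nor sufficient. The theorem also yields a polynomial algorithm for the ordinary proximal operator of the common nonconvex penalties on overlapping groups.

The algorithm has two ingredients. First, put $t=|x|$ and $z=1/t$. For the group lasso, the set of points at which all partial derivatives in $t$ are nonnegative is convex in $z$, whatever the signs in $D$. Consequently, one convex program finds the global minimum if no upper bound on $t$ is active there. Second, we remove that proviso. We attach each variable to a discrete label by a quadratic penalty, and weaken the penalties geometrically while discarding combinations of labels. Every subproblem met along the way has inactive upper bounds.

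\subsection*{Related research}

When $D$ is a positive multiple of the identity, the proximal problem of the group lasso is convex. \citet{JMOB} solve it for nested groups and \citet{YLY} for general overlaps. The latter also treat a capped group penalty by a local method. \citet{HBM} survey concave group penalties. \citet{YN} compute proximal operators of certain nonconvex functions in a positive diagonal metric.

In the variables $t$, the tractable instances of~\eqref{eq:iprox} are submodular. \citet{Bach18,Bach19} and \citet{ALS} minimize continuous submodular functions by discretization, at a cost polynomial in $1/\epsilon$, hence exponential in the number of correct digits. \citet{BT} avoid discretization when the continuous part is convex and the remaining cost depends only on the support. \citet{BNW} show that a natural semidefinite relaxation is exact for submodular quadratics in at most three variables, but not in four. We know of no earlier bound polynomial in $\log(1/\epsilon)$ for~\eqref{eq:iprox} with overlapping Euclidean groups and indefinite $D$.

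Several of our tools are borrowed. Finding a stationary point as the least solution of a system of inequalities goes back to \citet{CV} and \citet{Tamir}. The concavity of the reciprocal of a norm that we use is familiar from the secular equation of trust-region methods \citep{MS}. Progress by accumulating implications between variables is a device of \citet{IFF} and \citet{DVZ}, and the description of sublattices by pairs of coordinates is in \citet{Topkis76}. The lifting of Section~\ref{sec:pieces} is the half-quadratic representation of \citet{GR}.

\subsection*{Notation}

Inequalities, absolute values and reciprocals of vectors are componentwise. The symbols $\wedge$ and $\vee$ denote the componentwise minimum and maximum, and $\partial_i$ is a partial derivative. An \emph{$\epsilon$-minimizer} is a rational feasible point whose value exceeds the global minimum by at most $\epsilon$. All data are rational. \emph{Polynomial time} means deterministic time polynomial in the bit length of the data and in $\log(1/\epsilon)$, where $\epsilon\in(0,1)$ may be taken to be a power of two. Some tolerance is natural here, because the optimal value can be a sum of square roots.

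\section{Background}

A real function $V$ on a set closed under $\wedge$ and $\vee$, i.e., on a lattice, is \emph{submodular} if
\[
  V(t\wedge t')+V(t\vee t')\le V(t)+V(t')\quad\text{for all } t,t'.
\]
All our lattices lie in products of totally ordered sets, or \emph{chains}. We use the following standard facts \citep{Topkis78,Bach19}.
\begin{itemize}
\item[(S1)] Functions of one coordinate are submodular. Submodularity is preserved by nonnegative combinations and by nondecreasing substitutions in individual coordinates.
\item[(S2)] The function $\max_i t_i$ is submodular. So is any $\mathcal C^2$ function on a product of intervals whose mixed second derivatives are nonpositive.
\item[(S3)] If $\omega$ is convex on an interval $I$, then $\{(\alpha,\beta)\mid\alpha-\beta\in I\}$ is a lattice on which $\omega(\alpha-\beta)$ is submodular.
\item[(S4)] If $H(k,t)$ is submodular on a lattice, then $k\mapsto\min_tH(k,t)$ is submodular, provided that the minima are attained.
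\end{itemize}

We rely on two algorithmic results. The first is the ellipsoid method applied to a truncated epigraph.

\begin{proposition}[{\citealp[Section 4.3]{GLS}}]\label{prop:convex}
Let $\Gamma$ be convex on a rational box, with a given rational Lipschitz constant. If $\Gamma$ can be evaluated at rational points to any accuracy in polynomial time, then an $\epsilon$-minimizer can be computed in polynomial time.
\end{proposition}

For an integer $M\ge1$, an \emph{implication lattice} is a subset $\cL$ of $\{0,\dots,M\}^n$ given by a list of conditions
\begin{equation}\label{eq:imp}
  k_i\ge\alpha\ \Longrightarrow\ k_j>\beta,\qquad \alpha,\beta\in\{0,\dots,M\}.
\end{equation}
We allow $i=j$, $\alpha=0$ and $\beta=M$, so bounds on $k$ are included. The map $k\mapsto\{(i,\alpha)\mid1\le\alpha\le k_i\}$ identifies $\cL$ with a family of sets that is closed under union and intersection and is described by a directed graph. In particular, emptiness of $\cL$ is a reachability question.

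\begin{proposition}[{\citealp[Section 10.3]{GLS}; \citealp{Schrijver}}]\label{prop:sfm}
A rational-valued submodular function on a nonempty implication lattice can be minimized exactly with a number of evaluations and of bit operations polynomial in $n$, $M$ and the bit length of its values.
\end{proposition}

Our function values are only available approximately. A standard perturbation takes care of that.

\begin{lemma}\label{lem:sfm}
Let $V$ be submodular on a nonempty implication lattice $\cL$, and suppose that $V$ can be evaluated on $\cL$ to any accuracy in polynomial time. Then an $\epsilon$-minimizer, and a rational number in $[\min_\cL V,\ \min_\cL V+\epsilon]$, can be computed in time that is polynomial also in $n$ and $M$.
\end{lemma}

\begin{proof}
Let $\zeta:=\epsilon/(8n^2M^2)$ and let $\tilde V(k)$ be the output of the evaluation routine at accuracy $\zeta$. If $k$ and $k'$ are incomparable, then
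\[
  \|k\vee k'\|_1^2+\|k\wedge k'\|_1^2-\|k\|_1^2-\|k'\|_1^2
  =2\,\|k-k\wedge k'\|_1\,\|k'-k\wedge k'\|_1\ge2 .
\]
Since $\tilde V$ violates the submodular inequality by at most $4\zeta$, and not at all on comparable pairs, $\tilde V(k)-2\zeta\|k\|_1^2$ is submodular. Minimize it by Proposition~\ref{prop:sfm}. The result minimizes $V$ to within $2\zeta+2\zeta n^2M^2\le\epsilon/2$. For the second claim, evaluate $V$ there to accuracy $\epsilon/4$ and add $\epsilon/4$.
\end{proof}

\section{Overlapping group penalties}

\subsection{Definition and examples}

\begin{definition}
A real function on an interval is \emph{piecewise quadratic} if it is lower semicontinuous (lsc), has finitely many rational breakpoints at which it takes rational values, and agrees with a rational polynomial of degree at most two on each remaining open interval. A \emph{profile} is a piecewise quadratic function $\rho$ on $[0,\infty)$ that is continuous on $(0,\infty)$. It is \emph{root-concave} if $y\mapsto\rho(\sqrt y)$ is concave on $[0,\infty)$.
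\end{definition}

\begin{assumption}\label{asm}
In~\eqref{eq:h}, each $h_i$ is piecewise quadratic on $[0,\infty)$, each $\rho_G$ is a root-concave profile, $\lambda_G\ge0$, and $1\le p_G\le2$. All of these, and the list $\cG$, are part of the input.
\end{assumption}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Under Problem Assumption~\ref{asm}, an $\epsilon$-minimizer of~\eqref{eq:iprox} can be computed in polynomial time.
\item[(b)] Let $\rho$ be a fixed profile that is not root-concave. There is $\epsilon_0>0$ such that computing an $\epsilon_0$-minimizer of~\eqref{eq:iprox} with $h(x)=\sum_{G\in\cG}\rho(\|x_G\|_2)$ is NP-hard, even if every group has two elements.
\end{enumerate}
\end{theorem}

We prove (a) in Section~\ref{sec:alg} and (b) in Section~\ref{sec:hard}.

\begin{example}
Every concave nondecreasing profile is root-concave. This covers the group lasso $\rho(\eta)=\lambda\eta$, the capped penalty $\lambda\min(\eta,1)$, MCP, SCAD, and the group $\ell_0$ penalty, which equals $0$ at the origin and $\lambda$ elsewhere. The Huber function is also root-concave. The convex profile $\max(\eta-1,0)$ is not, so it falls under (b).
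\end{example}

\begin{example}
The ordinary proximal problem at a point $q$ has $D=\nu^{-1}I$ and $g=-\nu^{-1}q$ with $\nu>0$, and no bounds. If all $h_i$ and $\rho_G$ are nondecreasing, projection onto $[-|q|,|q|]$ does not increase its objective. Thus (a) applies, for every steplength $\nu$.
\end{example}

\begin{example}
Suppose that TRDH or iTRDH uses $h$ itself as the model of the regularizer. Written in terms of the trial point, both the Cauchy step and the main step are instances of~\eqref{eq:iprox}. Let $\xi$ be the optimal model decrease and let $\theta,\xi_0\in(0,1)$. With $\epsilon=\theta\xi_0$, part (a) gives a decrease of at least $(1-\theta)\xi$ whenever $\xi\ge\xi_0$. The cost is polynomial in $\log(1/\theta)$ and $\log(1/\xi_0)$.
\end{example}

\subsection{Properties in reciprocal variables}

We first study a smooth class of functions to which~\eqref{eq:iprox} will be reduced.

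\begin{definition}
A function of $t>0$ is \emph{basic} if it is given as a sum of terms
\[
  c_0+c_1t_i+c_2t_i^2,\qquad w\,t_i^2/t_j\quad(i\ne j),\qquad w\,\|t_G\|_p ,
\]
where $c_0,c_1,c_2$ have arbitrary signs, $w\ge0$ and $1\le p\le2$. Some variables may be frozen at positive rational values, and are then no longer counted as variables.
\end{definition}

On a box $[a,b]$ with $a>0$, a basic function and its first two derivatives can be evaluated to any accuracy in polynomial time. Estimating term by term gives bounds on them that have polynomial bit length.

\begin{lemma}\label{lem:recip}
A basic function $F$ is submodular. For each $i$, the function
\[
  R_i(z):=z_i\,(\partial_iF)(1/z),\qquad z>0,
\]
is concave, and is nondecreasing in $z_j$ for every $j\ne i$.
\end{lemma}

\begin{proof}
Each term has nonpositive mixed second derivatives. This gives submodularity by (S2), and also the monotonicity of $R_i$. Concavity is preserved under sums and under freezing of variables, so we check it for one term at a time, with $w=1$.

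The quadratic term gives $R_i=c_1z_i+2c_2$, which is affine. The term $t_i^2/t_j$ gives $R_i=2z_j$ and $R_j=-z_i(z_j/z_i)^3$. The latter is the negative of the perspective of a convex function, hence concave.

For the norm and $i\in G$, we have $\partial_i\|t_G\|_p=(t_i/\|t_G\|_p)^{p-1}$, so
\[
  R_i(z)=z_i^{2-p}\,\mu(z)^{p-1},\qquad \mu(z):=\Big(\sum_{j\in G}z_j^{-p}\Big)^{-1/p}.
\]
The function $\mu$ is positive and homogeneous of degree one, and $\{\mu\ge1\}=\{\sum_{j\in G}z_j^{-p}\le1\}$ is convex. Hence $\mu$ is concave. The exponents $2-p$ and $p-1$ are nonnegative and sum to one. Thus $R_i$ is a weighted geometric mean of two positive concave functions, and is concave.
\end{proof}

For instance, the group lasso objective $-|g|^Tt+\frac12t^TDt+\sum_G\lambda_G\|t_G\|_2$ gives
\[
  R_i(z)=d_i-|g_i|z_i+\sum_{G\ni i}\lambda_G\Big(\sum_{j\in G}z_j^{-2}\Big)^{-1/2}.
\]
The entry $d_i$ has become an additive constant, which is why its sign does not matter.

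The next result maximizes $\sum_iz_i$ over the convex set $\{R\ge0\}$, in a penalized form that tolerates rounding.

\begin{proposition}\label{prop:inactive}
Let $F$ be basic and $0<a<b$. Assume that some global minimizer $t^\star$ of $F$ on $[a,b]$ satisfies $t^\star_i<b_i$ for all $i$. Then an $\epsilon$-minimizer of $F$ on $[a,b]$ can be computed in polynomial time, by solving one convex problem.
\end{proposition}

\begin{proof}
Let $Z:=[1/b,1/a]$. Compute $\Theta\ge1$, of polynomial bit length, that bounds $\sum_i1/a_i$, $\max_ib_i^3$, and the Lipschitz constant of $z\mapsto F(1/z)$ on $Z$ in the $\ell_1$-norm. Set $\zeta:=\epsilon/(3\Theta^3)$ and
\[
  v(z):=\max\{0,-R_1(z),\dots,-R_n(z)\},\qquad \Gamma(z):=v(z)/\zeta-\sum_iz_i .
\]
Both functions are convex by Lemma~\ref{lem:recip}. Use Proposition~\ref{prop:convex} to compute a $\zeta$-minimizer $\tilde z$ of $\Gamma$ on $Z$. We show that $1/\tilde z$ is an $\epsilon$-minimizer of $F$.

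Let $z^\star:=1/t^\star$. Because no upper bound is active, $\nabla F(t^\star)\ge0$, and so $v(z^\star)=0$. From $\Gamma(\tilde z)\le\Gamma(z^\star)+\zeta$ we obtain
\[
  v(\tilde z)\le\zeta(\Theta+\zeta)\le2\Theta\zeta .
\]
Let $\hat z:=\tilde z\vee z^\star$. For each $i$, one of $\tilde z$ and $z^\star$ agrees with $\hat z$ in coordinate $i$ and is no larger in the other coordinates. By monotonicity, $R_i(\hat z)\ge\min\{R_i(\tilde z),R_i(z^\star)\}$, and therefore $v(\hat z)\le v(\tilde z)$. It follows that $\Gamma(\hat z)\le\Gamma(\tilde z)-\|\hat z-\tilde z\|_1$. Since $\tilde z$ is a $\zeta$-minimizer,
\begin{equation}\label{eq:close}
  \|\hat z-\tilde z\|_1\le\zeta .
\end{equation}
By convexity, $v\le2\Theta\zeta$ on the segment $z(s):=z^\star+s(\hat z-z^\star)$, $0\le s\le1$. As $\hat z\ge z^\star$,
\[
  \frac{\mathrm d}{\mathrm ds}F(1/z(s))
  =-\sum_i z_i(s)^{-3}\,R_i(z(s))\,(\hat z_i-z_i^\star)
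  \le\Theta\cdot2\Theta\zeta\cdot\|\hat z-z^\star\|_1\le2\Theta^3\zeta .
\]
Integrating and using~\eqref{eq:close} gives $F(1/\tilde z)\le F(t^\star)+2\Theta^3\zeta+\Theta\zeta\le F(t^\star)+\epsilon$.
\end{proof}

\section{A polynomial-time algorithm}\label{sec:alg}

\subsection{Description of the algorithm and its complexity}

Negative curvature tends to push the solution to the trust-region boundary, so the hypothesis of Proposition~\ref{prop:inactive} must be removed. Enumerating the active upper bounds would take exponential time.

Let $E$ be a basic function of $n\ge1$ variables, let $0<a<b$, and let $E^\star$ be the minimum of $E$ on $[a,b]$. Compute $\Lambda\ge1$, of polynomial bit length, such that
\begin{equation}\label{eq:lip}
  |E(t)-E(t')|\le\Lambda\max_i\frac{|t_i-t_i'|}{b_i-a_i}\qquad\text{for all } t,t'\in[a,b].
\end{equation}
Set
\[
  T:=\lceil\log_2(4\Lambda/\epsilon)\rceil,\qquad N:=8n^2,\qquad M:=NT,\qquad \delta_s:=2^{-s}\Lambda .
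\]
To each label $k\in\{0,\dots,M\}^n$ we associate distances $r_i(k_i):=(b_i-a_i)(1-1/N)^{k_i}$, a box, and a penalty:
\[
  B_k:=\prod_{i=1}^n\big[\,b_i-r_i(k_i),\ b_i-\tfrac12r_i(k_i)\,\big]\subset[a,b],
  \qquad
  S(k,t):=4\sum_{i=1}^n\Big(1-\frac{b_i-t_i}{r_i(k_i)}\Big)^2 .
\]
The $i$-th term of $S$ rises from $0$ at the lower end of the $i$-th interval to $1$ at its upper end. For $\delta>0$, define
\begin{equation}\label{eq:V}
  V_\delta(k):=\min_{t\in B_k}\ E(t)+16n^2\delta\,S(k,t).
\end{equation}
Clearly $V_\delta\ge E^\star$, and $V_\delta(k)$ is nondecreasing in $\delta$.

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[(i)] $V_\delta$ is submodular.
\item[(ii)] There is a label $k^\star$ such that $V_\delta(k^\star)\le E^\star+2\delta$ for all $\delta\ge\delta_T$.
\item[(iii)] If $V_\delta(k)<E^\star+16n^2\delta$, then problem~\eqref{eq:V} can be solved to any accuracy in polynomial time.
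\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\omega(y):=4(1-e^y)^2$ is convex on $I:=[-\log2,0]$, because $\omega''(y)=8e^y(2e^y-1)$. The quantities $\alpha_i:=-\log r_i(k_i)$ and $\beta_i:=-\log(b_i-t_i)$ are increasing in $k_i$ and in $t_i$, respectively. We have $t\in B_k$ if and only if $\alpha_i-\beta_i\in I$ for all $i$, and $S=\sum_i\omega(\alpha_i-\beta_i)$. By (S1), (S3) and Lemma~\ref{lem:recip}, the objective of~\eqref{eq:V} is submodular on the lattice $\{(k,t)\mid t\in B_k\}$. Now apply (S4).

(ii) Let $t^\star$ minimize $E$ on $[a,b]$, and put $\bar t_i:=\min\{t_i^\star,\ b_i-r_i(M)\}$. Since $(1-1/N)^M\le2^{-T}$, inequality~\eqref{eq:lip} gives $E(\bar t)\le E^\star+\delta_T$. Let $k_i^\star$ be the largest index in $\{0,\dots,M\}$ with $r_i(k_i^\star)\ge b_i-\bar t_i$. Then
\[
  1-1/N\le(b_i-\bar t_i)/r_i(k_i^\star)\le1 .
\]
Hence $\bar t\in B_{k^\star}$ and $16n^2S(k^\star,\bar t)\le64n^3/N^2\le1$, which proves the claim.

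(iii) Because $E\ge E^\star$, any minimizer $t$ in~\eqref{eq:V} has $S(k,t)<1$. Thus no coordinate of $t$ lies at the upper end of its interval. The objective is basic, since $S(k,\cdot)$ is a separable quadratic, and its data have polynomial bit length. Proposition~\ref{prop:inactive} applies.
\end{proof}

We can therefore evaluate $V_\delta$ wherever it is close enough to $E^\star$. Algorithm~\ref{alg} maintains a lattice of labels on which this holds, without knowing $E^\star$. For a set $\cL$ of labels, write
\[
  \cL(i,j,\alpha,\beta):=\{k\in\cL\mid k_i\ge\alpha,\ k_j\le\beta\},
  \qquad 1\le i,j\le n,\quad 0\le\alpha,\beta\le M .
\]
We call these sets the \emph{corners} of $\cL$. A corner of an implication lattice is an implication lattice, and deleting a corner amounts to adding one condition~\eqref{eq:imp}.

\begin{algorithm}[ht]
\caption{Global minimization of a basic function on a box.}\label{alg}
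\begin{algorithmic}[1]
\State Set $\cL_0:=\{0,\dots,M\}^n$.
\For{$s=0,\dots,T-1$}
  \State Set $\delta:=\delta_s$.
  \State Compute $m$ such that $0\le m-\min_{\cL_s}V_\delta\le\delta$.
  \State For each nonempty corner $C$ of $\cL_s$, compute $m_C$ such that $0\le m_C-\min_CV_\delta\le\delta$.
  \State Obtain $\cL_{s+1}$ from $\cL_s$ by deleting every corner $C$ with $m_C>m+3\delta$.
\EndFor
\State Compute a $\delta_T$-minimizer $k$ of $V_{\delta_T}$ on $\cL_T$.
\State Return a $\delta_T$-minimizer $t$ of problem~\eqref{eq:V} for this $k$ and $\delta=\delta_T$.
\end{algorithmic}
\end{algorithm}

The main point of the next lemma is that a surviving label is worse than the best one by a margin that depends on $n$ and $\delta_s$, but not on the number of labels.

\begin{lemma}\label{lem:inv}
For $s=0,\dots,T$, we have $k^\star\in\cL_s$ and
\begin{equation}\label{eq:inv}
  V_{\delta_s}(k)<E^\star+16n^2\delta_s\qquad\text{for all }k\in\cL_s .
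\end{equation}
\end{lemma}

\begin{proof}
The penalty $S(k,\cdot)$ vanishes at the least point of $B_k$. By~\eqref{eq:lip}, $V_{\delta_0}(k)\le E^\star+\Lambda=E^\star+\delta_0$ for every $k$. This settles $s=0$.

Assume that the claims hold for some $s<T$, and write $\delta=\delta_s$. If a corner $C$ contains $k^\star$, Lemma~\ref{lem:V}(ii) gives $m_C\le E^\star+3\delta\le m+3\delta$. Hence $k^\star\in\cL_{s+1}$.

The function $e:=V_\delta-\min_{\cL_s}V_\delta$ is nonnegative and submodular on $\cL_s$. Therefore
\begin{equation}\label{eq:subadd}
  \max\{e(k\wedge k'),\ e(k\vee k')\}\le e(k)+e(k')\qquad\text{for all } k,k'\in\cL_s .
\end{equation}
Fix $k\in\cL_{s+1}$. For each pair $(i,j)$, the corner $\cL_s(i,j,k_i,k_j)$ contains $k$, so it was not deleted. A minimizer $k^{ij}$ of $V_\delta$ on that corner thus satisfies
\[
  k^{ij}_i\ge k_i,\qquad k^{ij}_j\le k_j,\qquad e(k^{ij})\le4\delta .
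\]
For fixed $i$, the vector $\bigwedge_jk^{ij}$ is at most $k$ and agrees with $k$ in coordinate $i$. Consequently,
\[
  k=\bigvee_{i=1}^n\ \bigwedge_{j=1}^n k^{ij},
\]
and repeated use of~\eqref{eq:subadd} yields $e(k)\le4n^2\delta$. Since $k^\star\in\cL_s$, we also have $\min_{\cL_s}V_\delta\le E^\star+2\delta$. Thus
\[
  V_{\delta/2}(k)\le V_\delta(k)\le E^\star+(4n^2+2)\delta<E^\star+16n^2(\delta/2),
\]
which is~\eqref{eq:inv} for $s+1$.
\end{proof}

\begin{theorem}\label{thm:basic}
Algorithm~\ref{alg} returns an $\epsilon$-minimizer of the basic function $E$ on $[a,b]$, and can be implemented in polynomial time.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:V} and~\ref{lem:inv}, $V_{\delta_s}$ is submodular and can be evaluated to any accuracy in polynomial time everywhere on $\cL_s$. Lemma~\ref{lem:sfm} therefore implements lines 4, 5 and 8, and Lemma~\ref{lem:V}(iii) implements line 9. There are $O(Tn^2M^2)$ such calls, and $T$ and $M$ are polynomially bounded. The output satisfies
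\[
  E(t)\le V_{\delta_T}(k)+\delta_T\le V_{\delta_T}(k^\star)+2\delta_T\le E^\star+4\delta_T\le E^\star+\epsilon. \qedhere
\]
\end{proof}

\subsection{Signs, zeros and breakpoints}\label{sec:pieces}

We now reduce~\eqref{eq:iprox} to Theorem~\ref{thm:basic}. The objective becomes basic once a piece of each penalty has been selected, and the selection is another submodular problem.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Signs.} On the compact interval $X_i:=\{|x_i|\mid\ell_i\le x_i\le u_i\}$, define
\[
  q_i(t_i):=h_i(t_i)+\tfrac12d_it_i^2+\min\{g_ix_i\mid |x_i|=t_i,\ \ell_i\le x_i\le u_i\}.
\]
This function is piecewise quadratic. We count the endpoints of $X_i$ among its breakpoints. Problem~\eqref{eq:iprox} is equivalent to minimizing
\[
  Q(t):=\sum_iq_i(t_i)+\sum_G\rho_G(\|t_G\|_2)+\sum_G\lambda_G\|t_G\|_{p_G}
\]
on $\prod_iX_i$, and from any rational $t$ we recover a feasible $x$ with $\Phi(x)=Q(t)$. The minimum is attained because $Q$ is lsc. Let $\gamma\in(0,1)$ be smaller than all positive breakpoints of the $q_i$ and $\rho_G$. Its value is fixed below.

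\emph{Scalar pieces.} List from left to right, as $J_{i,0},J_{i,1},\dots$, the breakpoints of $q_i$ as singletons and the closed intervals between consecutive breakpoints. If a nondegenerate interval starts at $0$, move its left endpoint to $\gamma$. Let $q_{i,k}$ be the constant or polynomial that defines $q_i$ on the relative interior of $J_{i,k}$. Lower semicontinuity gives $q_{i,k}\ge q_i$ on $J_{i,k}$. The set $\{(k,t_i)\mid t_i\in J_{i,k}\}$ is a chain in the componentwise order.

\emph{Group pieces.} Let $\sigma_G:=\rho_G(0+)-\rho_G(0)\ge0$. Subtracting $\sigma_G$ from $\rho_G$ on $(0,\infty)$ leaves a continuous root-concave profile $\rho^{\rm c}_G$. Cut the interval $[\gamma,\ 1+\sum_i\max X_i]$ at the breakpoints of $\rho_G$ into nondegenerate closed intervals $J_{G,0},J_{G,1},\dots$, listed from left to right. On $J_{G,k}$, write $\rho_G^{\rm c}(\eta)=c_0+c_1\eta+c_2\eta^2$, where the coefficients depend on $G$ and $k$. Root-concavity forces $c_1\ge0$. For $\eta\in J_{G,k}$, let
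\[
  A_G(k,\eta;y):=c_0+\tfrac12c_1\eta+\Big(c_2+\frac{c_1}{2\eta}\Big)y .
\]
This is a tangent, possibly one-sided, to the concave function $y\mapsto\rho^{\rm c}_G(\sqrt y)$ at $y=\eta^2$. Hence $A_G(k,\eta;y)\ge\rho^{\rm c}_G(\sqrt y)$ for all $y\ge0$, with equality at $y=\eta^2$. For the same reason, its slope is nonincreasing along the chain $\{(k,\eta)\mid\eta\in J_{G,k}\}$.

\emph{The lifted problem.} Let $k$ now collect one index $k_i$ for each variable and one index $k_G$ for each group. Put $\iota_i(k_i):=0$ if $J_{i,k_i}=\{0\}$ and $\iota_i(k_i):=1$ otherwise; this function is nondecreasing. On the product of all the chains above, define
\[
  H(k,t,\eta):=\sum_iq_{i,k_i}(t_i)
  +\sum_G\Big(A_G(k_G,\eta_G;\|t_G\|_2^2)+\sigma_G\max_{i\in G}\iota_i(k_i)+\lambda_G\|t_G\|_{p_G}\Big).
\]
By construction, $H(k,t,\eta)\ge Q(t)$.

Conversely, take a minimizer of $Q$ and raise each coordinate that lies in $(0,\gamma)$ to $\gamma$. Call the result $t$. No coordinate leaves its piece of $q_i$, and the support is unchanged. Choose the singleton $\{t_i\}$ if $t_i$ is a breakpoint, and otherwise the interval that contains $t_i$. Set $\eta_G:=\max\{\gamma,\|t_G\|_2\}$ and choose an interval that contains it. Every term of $H$ then equals the corresponding term of $Q(t)$, except for an excess of $c_1\gamma/2$ in each group with $t_G=0$. The polynomials $q_{i,k}$, the $\rho^{\rm c}_G$ and the norms are Lipschitz on the ranges involved. Therefore
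\[
  \min H\le\min Q+\Lambda_0\gamma,
\]
where $\Lambda_0$ is computable, has polynomial bit length, and does not depend on $\gamma$. Choose $\gamma$ of polynomial bit length with $\Lambda_0\gamma\le\epsilon/3$.

\emph{Solution of the lifted problem.} Each term $A_G$ is a function of $(k_G,\eta_G)$ plus the sum over $i\in G$ of a nonincreasing function of $(k_G,\eta_G)$ times $t_i^2$. Each such product is submodular, by (S1) and (S2) applied to $(\alpha,\beta)\mapsto-\alpha\beta$. The maxima are submodular by (S1) and (S2). The norms are submodular on $t\ge0$ by Lemma~\ref{lem:recip} and continuity. Thus $H$ is submodular, and by (S4) so is
\[
  W(k):=\min_{t,\eta}H(k,t,\eta).
\]
For fixed $k$, delete the variables whose piece is $\{0\}$ and freeze those whose piece is another singleton. What remains of $H$ is a basic function of $(t,\eta)$ on a box with positive lower bounds, because $c_1\ge0$ in each $A_G$. By Theorem~\ref{thm:basic}, $W(k)$ can be evaluated to any accuracy in polynomial time. (If no variable remains, we simply evaluate $H$.)

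The indices $k$ range over a product of integer intervals of polynomial length. Lemma~\ref{lem:sfm} gives an $(\epsilon/3)$-minimizer $k$ of $W$, and Theorem~\ref{thm:basic} gives an $(\epsilon/3)$-minimizer $(t,\eta)$ of $H(k,\cdot,\cdot)$. Then $Q(t)\le H(k,t,\eta)\le\min Q+\epsilon$.
\end{proof}

\section{Necessity of root-concavity}\label{sec:hard}

Negative diagonal entries can confine each variable to two values. If root-concavity fails, the two values can be chosen so that a group rewards disagreement.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\hat\rho(y):=\rho(\sqrt y)$. Since $\hat\rho(0)\le\hat\rho(0+)$, concavity on $(0,\infty)$ would imply concavity on $[0,\infty)$. Thus $\hat\rho$ is continuous but not concave on $(0,\infty)$, and so it is not midpoint concave there. By density, there are rationals $0<\alpha<\beta$ with
\[
  \kappa:=\tfrac12\hat\rho(2\alpha^2)+\tfrac12\hat\rho(2\beta^2)-\hat\rho(\alpha^2+\beta^2)>0 .
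\]
We reduce from the maximum cut problem in a simple graph, which is NP-hard \citep{GJS}. Let the graph have $n$ vertices and $m\ge1$ edges, and take its edges as groups. On the box $[\alpha,\beta]^n$, put $y_i:=(x_i-\alpha)/(\beta-\alpha)$. Compute a rational $c$ within $\kappa/(8m)$ of $\hat\rho(2\beta^2)-\hat\rho(2\alpha^2)$. The function
\[
  \phi(y_i,y_j):=\hat\rho(x_i^2+x_j^2)-\tfrac12c\,(y_i+y_j)
\]
is Lipschitz on $[0,1]^2$ in the $\ell_1$-norm, with an integer constant $L$ that does not depend on the graph. Up to an additive constant,
\[
  \Phi:=\sum_{\{i,j\}\in\cG}\phi(y_i,y_j)+2nL\sum_iy_i(1-y_i)
\]
is an instance of~\eqref{eq:iprox} of the required form and of polynomial size.

Rounding $y_i$ to the nearer of $0$ and $1$, over a distance $s\le\frac12$, lowers the second sum by $2nLs(1-s)\ge nLs$ and raises the first by at most $nLs$. Hence rounding does not increase $\Phi$. If $y\in\{0,1\}^n$ cuts $\operatorname{cut}(y)$ edges, then
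\[
  \big|\Phi-m\,\hat\rho(2\alpha^2)+\kappa\operatorname{cut}(y)\big|\le\kappa/8 .
\]
Take $0<\epsilon_0\le\kappa/2$. Rounding an $\epsilon_0$-minimizer gives a cut whose size is within $3/4$ of the maximum, and which is therefore maximum.
\end{proof}

\section{Discussion and future work}

The steps of TRDH and iTRDH can be computed to high accuracy in polynomial time well beyond the separable case. Unless $\mathrm P=\mathrm{NP}$, root-concavity describes exactly the profiles for which this is possible on all systems of Euclidean groups.

The condition $p\le2$ cannot be dropped from Lemma~\ref{lem:recip}, and no other change of variables would repair it. For $2<p<\infty$ and $c>4$, consider the function of one variable
\[
  F(t):=-\tfrac12t^2+3\|(t,1)\|_p+3c\,\|(t,c)\|_p .
\]
We have $F'(1)>0$ and $F'(c)>0$, whereas $F'(4)<-1+3\cdot4^{p-1}c^{2-p}<0$ for large $c$. The set $\{F'\ge0\}$ is then disconnected. This limits our method but does not prove hardness, and we make no claim about such $p$. Penalties that are not piecewise quadratic, such as $\rho(\eta)=\eta^q$ with $0<q<1$, are not covered either.

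Our result concerns complexity. The polynomial has a high degree, and we have not implemented Algorithm~\ref{alg}. The convex problem of Proposition~\ref{prop:inactive} is far cheaper, and it suffices for a basic function once the active upper bounds have been identified and frozen. It would be useful to know how often those bounds can be predicted from the previous trust-region iteration.

\end{document}
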